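# Multi-Source Domain Adaptation from Source Summaries: A Threshold at Majority Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when separately trained source models can replace the source data in multi-source domain adaptation. Each of $k$ sources holds $n$ labeled examples and sends one summary, made of at most $B$ examples and $B$ bits, to a target that holds $u$ unlabeled points. Suppose that all domains are labeled by one halfspace in $\mathbb R^d$, that $d<B\le n/2$, and that $d$ is at least polylogarithmic in $kB$. Suppose also that every target point is covered, with bounded density ratio, by a constant fraction $p$ of the sources. For $p\ne1/2$ we determine the minimax target error up to logarithmic factors. If $p>1/2$ it is $d/(n+kB+\min\{u,kn\})$, so support vectors and enough unlabeled data match the pooled source data. If $p<1/2$ it is $d/(kB)$ for all $n$ and $u$: no summary improves on $B$ random examples, even when every source knows the target marginal. For every VC class, summaries of nearly model size and enough unlabeled data attain the pooled rate under majority coverage. The same holds for sources with conflicting labeling functions from the class, if they share the target marginal and their majority is correct at each point with a constant margin. The results are statistical, and no claim of computational efficiency is made.

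## 1. INTRODUCTION

A classifier for a physiological signal is usually built from recordings of several people and then used on someone new. The new subject supplies unlabeled signal easily, but few labels or none. Each earlier subject resembles the new one on only part of the feature space.

[Chattopadhyay et al. 2012] proposed two frameworks for this situation and applied them to the detection of muscle fatigue. The first, CP-MDA, trains one classifier per source and combines their predictions on unlabeled target data. The second, 2SW-MDA, trains a single classifier on all the source examples after re-weighting them. The second was more accurate in their experiments, and their generalization bound covers only the second. The first is easier to deploy, because the source recordings need not be stored or moved.

This leaves a basic question. *When can source models, together with unlabeled target data, do the work of the source data?* The question concerns every way of summarizing a source and every way of combining the summaries, so a bound for one weighting scheme cannot answer it.

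We show that the answer depends on coverage. A source covers a point if its density there is at least a fixed fraction of the target density. Assume that all domains are labeled by one halfspace in $\mathbb R^d$ and that each target point is covered by a constant fraction $p$ of the sources. The covering sources are unknown and may change from point to point. Pooling the data gives error about $d/(kn)$ for every such $p$. With one summary of size $B$ per source, where $d<B\le n/2$ and $d$ is at least polylogarithmic in $kB$, the minimax error is

$$
\widetilde\Theta\!\left(\frac{d}{n+kB+\min\{u,kn\}}\right)\ \text{ if } p>\tfrac12,
\qquad
\widetilde\Theta\!\left(\frac{d}{kB}\right)\ \text{ if } p<\tfrac12. \tag{1}
$$

Above the threshold, each unlabeled target point is worth one labeled example, up to the total number of labels held by the sources. Summaries of $d+1$ support vectors suffice, and no density ratio has to be estimated.

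Below the threshold, neither more source labels nor more unlabeled target data help. This remains true if every source knows the target marginal exactly, so re-weighting a source toward the target before summarizing it does not remove the obstacle. Methods that combine instances can therefore beat all methods that combine bounded summaries by an arbitrarily large factor.

The main contribution is the pair of lower bounds behind (1), Theorems 2 and 3. Theorem 1 gives the upper bound under domain shift, and Theorem 4 states (1) with all parameters.

## 2. PROPOSED FRAMEWORK

### 2.1. Problem Setting and Motivation

Let $\mathcal H$ be a class of functions $\mathcal X\to\{\pm1\}$ with growth function $\Pi$. The target has marginal $Q$ and labeling function $f\in\mathcal H$, and it draws $u$ unlabeled points from $Q$. Source $s$ draws $n$ examples from a distribution $P_s$ on $\mathcal X\times\{\pm1\}$. All draws are independent. The target error is $\epsilon_T(h)=Q(h\ne f)$.

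A halfspace labels $x$ by $+1$ exactly when $\langle v,x\rangle+v_0>0$. The letters $c,C$ denote positive absolute constants. We make the usual measurability assumptions.

**Table I. Notation.**

| Notation | Explanation |
|---|---|
| $k,\ n$ | Number of sources, and examples per source |
| $u$ | Number of unlabeled target points |
| $B$ | Size of a summary |
| $q,\ W$ | Number of covering sources, and density ratio bound |
| $g_s,\ K_s$ | Classifier and retained examples of source $s$ |
| $\alpha_s,\ \beta_s$ | Instance weights and source weights |

**DEFINITION 1 (Coverage).** *Let $W\ge1$. Source $s$ covers $x$ if the absolutely continuous part of its marginal has density at least $1/W$ at $x$ with respect to $Q$. An instance is $(q,W)$-covered if every source labels by $f$ and $Q$-almost every point is covered by at least $q$ sources.*

**DEFINITION 2 (Summary protocol).** *Each source sees its own sample, the unlabeled target sample and shared randomness. It sends one message, consisting of an ordered list of at most $B$ of its labeled examples and at most $B$ bits. The target then outputs any classifier, not necessarily in $\mathcal H$.*

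Counting examples and bits follows [Kane et al. 2019]. It prevents a source from hiding its sample in the digits of a real number. Showing the target sample to the sources, as the first stage of 2SW-MDA does, makes the lower bounds stronger. Our algorithms do not need it.

### 2.2. Combining Hypotheses and Retained Instances

Each source reports a classifier $g_s$ and a set $K_s$ of retained examples. We consider two kinds of report.

**DEFINITION 3.** *A rule that maps a sample to a classifier $g$ and a subsample $K$ is* stable *if $g$ is correct on every example outside $K$, and deleting any examples outside $K$ leaves $(g,K)$ unchanged. In a* validation *rule, $g$ is trained on independent data and $K$ consists of its mistakes on the sample.*

The hard-margin support vector machine (SVM) gives a stable rule. Minimize $\|v\|^2+v_0^2$ subject to $y_i(\langle v,x_i\rangle+v_0)\ge1$. Let $K$ be the first subsample, ordered by size and then lexicographically by indices, that has the same optimum. Carathéodory's theorem, applied to the optimality conditions, gives $|K|\le d+1$.

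Given source weights $\beta$ in the simplex and instance weights $\alpha_s:\mathcal X\to[0,\infty)$, the target minimizes

$$
J(h)=\frac1u\sum_{j=1}^u\sum_{s=1}^k\beta_s\mathbf 1[h(x_j)\ne g_s(x_j)]
+\sum_{s=1}^k\frac{\beta_s}{n}\sum_{(x,y)\in K_s}\alpha_s(x)\mathbf 1[h(x)\ne y]. \tag{2}
$$

The first term is a pseudo-label loss, as in CP-MDA. The second is the weighted source loss of 2SW-MDA, restricted to the retained examples. Where a covering source gives wrong pseudo-labels, its retained examples tend to cancel them.

> **ALGORITHM 1.**
> **Input:** weights $\alpha,\beta$, the source samples, and unlabeled points $x_1,\dots,x_u$.
> 1. Each source computes $(g_s,K_s)$ and sends it.
> 2. The target outputs a minimizer $\hat h\in\mathcal H$ of (2).

### 2.3. Theoretical Analysis

The following lemma makes the cancellation precise. If the source classifiers make many errors in a region, then many retained examples lie in that region. The additive loss is paid once for all sources together.

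Let $\mathcal E=\{\{h\ne f\}:h\in\mathcal H\}$.

**LEMMA 1.** *Suppose every source uses a stable rule. Fix functions $\varphi_s:\mathcal X\times\{\pm1\}\to[0,1]$ and $\eta\in(0,1/2]$. With probability at least $1-\delta$, every $E\in\mathcal E$ satisfies*

$$
\sum_s\sum_{(x,y)\in K_s}\varphi_s(x,y)\mathbf 1_E(x)\ \ge\ (1-2\eta)\sum_s(n-|K_s|)\int_{x\in E,\ g_s(x)\ne y}\varphi_s\,dP_s-\frac1\eta\log\frac{\Pi(2kn)}{\delta}.
$$

The proof is in Appendix A.

#### 2.3.1. Error bound on the target domain

Here the sources may differ from the target in both marginal and conditional distribution. Let $a_s^+,a_s^-\ge0$ be functions such that

$$
P_s(dx,\ y=f(x))\ge a_s^+(x)\,Q(dx),\qquad P_s(dx,\ y\ne f(x))\le a_s^-(x)\,Q(dx).
$$

Define the *vote* of source $s$ by

$$
\rho_s=\begin{cases}\min\{1,\ \tfrac12\alpha_sa_s^+-1\}-\alpha_sa_s^- &\text{for stable rules with }|K_s|\le n/2,\\[2pt]
\min\{1-\alpha_sa_s^-,\ \alpha_sa_s^+-1\}&\text{for validation rules.}\end{cases}
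$$

**THEOREM 1.** *Suppose all sources use stable rules that retain at most $n/2$ examples, or all use validation rules. Let the weights be fixed in advance, with $\beta_s\alpha_s(x)/n\le1/n_{\rm eff}$ for all $s,x$. If $\sum_s\beta_s\rho_s\ge\gamma>0$ holds $Q$-almost everywhere, then with probability at least $1-\delta$,*

$$
\epsilon_T(\hat h)\le\frac{400}{\gamma^2}\left(\frac1u+\frac1{n_{\rm eff}}\right)\log\frac{4\,\Pi(2kn+2u)}{\delta}.
$$

**COROLLARY 1.** *Let $1\le u\le kn$, $d\ge1$, $n\ge2(d+1)$ and $\ell=\log(2kn)$. A summary protocol attains*

$$
\mathbb E\,\epsilon_T(\hat h)\le\frac{Cd\ell}{\gamma^2}\left(\frac1u+\frac W{kn}\right)
$$

*in each of the following cases.*

1. *$\mathcal H$ is the class of halfspaces in $\mathbb R^d$, the instance is $(q,W)$-covered with $\gamma=2q/k-1>0$, and $B=d+1$.*
2. *$\mathcal H$ has VC dimension $d$, the coverage is as in case 1, and $B\ge Cd\ell^2$.*
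3. *$\mathcal H$ has VC dimension $d$ and $B\ge Cd\ell^2$. Every source has marginal $Q$, so that $W=1$, and its own labeling function $f_s\in\mathcal H$. At almost every point, at least $(1+\gamma)k/2$ of the $f_s$ agree with $f$.*

In case 3, every source may disagree with the target on a set of constant mass. The proofs are in Appendix B.

#### 2.3.2. Lower bounds

The majority condition cannot be avoided by any choice of summaries.

**THEOREM 2.** *Let $1\le q<k/2$ be an integer, let $\gamma=1-2q/k$, and let $C\log(2kB)\le d\le B$. There is a fixed distribution $Q$ on $\mathbb R^d$ with the following property. For all $n,u$ and every summary protocol, some $(q,1)$-covered halfspace instance with target marginal $Q$ has*

$$
\mathbb E\,\epsilon_T(\hat h)\ge\frac{c\,\gamma^2d}{kB\log^4(2kB)}.
$$

*This remains true if the target also holds $kB$ labeled examples that the sources do not see.*

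Since $Q$ is fixed, all parties may know it. The difficulty is to hide a point of large mass from sources that know $Q$ and see most of the labels.

We use two slices of the Boolean cube that meet in exactly one point. Typically each slice contains an inverse-polylogarithmic fraction of the cube. Apart from the common point, one slice is positive and the other is negative. The sources that cover the common point cannot tell it from many other points of their slice. The target can be told where it is, but it cannot learn which sources cover it. The proof is in Appendix C.

Above the threshold, the unlabeled data are necessary even when there is no shift at all.

**THEOREM 3.** *Let $k\ge2$, $210\lceil\log_2k\rceil^4\le d\le B\le n$ and $0\le u\le kn$. For every summary protocol there is a halfspace instance in $\mathbb R^d$, with every source distributed exactly as the target, such that*

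$$
\mathbb E\,\epsilon_T(\hat h)\ge\frac{c\,d}{(n+kB+u)\log^7(2kn)}.
$$

*This remains true if all parties are shown the labels of the $u$ target points.*

Here the positive examples lie on a hidden surface, and a few heavy negative points lie on it too. A single source sees too little of the surface to know which of its negative examples matter. The proof is in Appendix D.

Both proofs use only the number of bits in a message. They therefore apply equally to network weights, density models or sketches of comparable length.

#### 2.3.3. The minimax rate

Let $R^*$ be the minimax expected target error of summary protocols over $(q,W)$-covered halfspace instances in $\mathbb R^d$. The protocol may know the numerical parameters.

**THEOREM 4.** *Let $k\ge2$, $d+1\le B\le n/2$ and $\gamma=|2q/k-1|$.*

*(a) If $q>k/2$ and $d\ge210\lceil\log_2k\rceil^4$, then with $n_*=n+kB+\min\{u,kn\}$,*

$$
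\frac{c\,d}{n_*\log^7(2kn)}\ \le\ R^*\ \le\ \frac{CWd\log(2kn)}{\gamma^2\,n_*}.
$$

*(b) If $1\le q<k/2$ and $d\ge C\log(2kB)$, then for every $u$,*

$$
\frac{c\,\gamma^2d}{kB\log^4(2kB)}\ \le\ R^*\ \le\ \frac{CWd\log(2kB)}{qB}.
$$

The proof is in Appendix E. For constant $W$ and constant $p=q/k\ne1/2$, this is (1).

## 3. RELATED WORK

*Multi-source adaptation.* The bounds of [Ben-David et al. 2010] and [Chattopadhyay et al. 2012], and the minimax rates of [Hanneke and Kpotufe 2022], assume access to the source samples. [Mansour et al. 2008] combine source hypotheses with weights computed from the source densities, and they need no majority condition. Theorem 2 shows that in the worst case no short summary can stand in for those densities. Source-free methods and error bounds for them appear in [Ahmed et al. 2021; Shen et al. 2023]. We know of no earlier result that identifies the coverage threshold or gives (1).

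*Distributed classification.* [Balcan et al. 2012] give a one-round protocol for intersection-closed classes. They also give a boosting protocol for all VC classes that uses logarithmically many rounds. The latter needs no majority condition, so our threshold is specific to summaries that are prepared independently. One-way and bounded-round lower bounds for half-planes are due to [Daumé III et al. 2012] and [Kane et al. 2019], and these are the closest predecessors of our lower bounds. They use adversarially split data and do not reveal the target marginal. Theorem 2 holds with a known marginal and coverage just below one half. Theorem 3 holds for identically distributed sources.

*One-shot aggregation.* Averaging is well understood for smooth parametric losses [Zhang et al. 2013], and server-side data have been used to improve it [Tepavčević et al. 2026]. [Guha et al. 2019] distill an ensemble of local models on unlabeled data.

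*Ideas used in the proofs.* For identically distributed sources and validation rules, (2) with $\alpha_s=2$ is, up to an additive constant, the prediction-powered or doubly robust risk estimate [Angelopoulos et al. 2023; Zhu et al. 2023]. Its fast rate is akin to learning from positive and unlabeled data [Liu et al. 2002]. We claim no novelty for that special case.

Stable compression is studied in [Bousquet et al. 2020; Campi and Garatti 2023]. The thinning argument for Lemma 1 is in the spirit of [Clarkson and Shor 1989]. The lower bounds use information arguments of the kind found in [Bar-Yossef et al. 2004; Shamir 2014]. The slices in Theorem 2 exploit strict convexity, as in [Behrend 1946; Alon et al. 2012]. The surface in Theorem 3 is the graph of a tabulation hash function [Carter and Wegman 1979].

## 4. RESULTS AND ANALYSIS

Table II compares the guarantees under the assumptions of Theorem 4.

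**Table II. Error rates for halfspaces, up to logarithmic factors, for constant $W$ and $q/k$.**

| Method | $q>k/2$ | $q<k/2$ |
|---|---|---|
| Pool all source data | $d/(kn)$ | $d/(kn)$ |
| Forward $B$ examples per source | $d/(kB)$ | $d/(kB)$ |
| Majority vote of the SVMs | $d/n$ | limited by Theorem 2 |
| Algorithm 1 | $d/(kn)+d/u$ | limited by Theorem 2 |
| Best summary protocol | $d/n_*$ | $d/(kB)$ |

Three consequences follow.

First, the threshold is exact in the number of sources. Fix $k,d,B$ and let $n$ grow. The minimax error tends to zero for every $q>k/2$ and stays bounded away from zero for every $q<k/2$.

Second, take summaries of model size, $B=d+1$, and $k\le n/d$ identically distributed sources. Without target data, $k$ sources are no better than one, up to logarithms. With $kn$ unlabeled points they are $k$ times better, again up to logarithms.

Third, above the threshold and for $u\le kn$, labeling the target sample improves the worst-case error by at most a polylogarithmic factor.

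## 5. CONCLUSIONS

For halfspaces in the stated range of parameters, source summaries and enough unlabeled target data match the pooled data when a strict majority of the sources covers each point. When only a minority is guaranteed, summaries are no better in the worst case than random examples.

Three questions remain. At the tie $q=k/2$, the lower bound persists for $W=2$ if the sources do not see the target sample (Appendix C), but we do not know the rate when they do. Our lower bounds also do not cover very small dimension. Finally, minimizing (2) requires weighted empirical risk minimization with the 0-1 loss, and we do not know an efficient algorithm with the same guarantee.

## APPENDIX

### A: Proof of Lemma 1

**A swapping inequality.** Fix a stable rule, $n$ pairs of examples, and a function $t$ from examples to $[0,1]$. A vector $\sigma\in\{0,1\}^n$ selects one member $z_i$ of each pair. Call the other member $z_i'$. Let $(g,K)$ be the output on the selected sample, with $K$ viewed as a set of indices. Let $D=\{i\notin K:g\text{ errs on }z_i'\}$. We claim that, for uniform $\sigma$,

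$$
\mathbb E_\sigma\prod_{i\in K}(1-t(z_i))\prod_{i\in D}(1+t(z_i'))\le1. \tag{3}
$$

Consider an auxiliary experiment. Draw a uniform selection $\tilde\sigma$, delete each selected example $z$ independently with probability $t(z)$, and run the rule on what remains.

For each $\sigma$ and each $T\subseteq D(\sigma)$, let $\mathcal A(\sigma,T)$ be the event that $\tilde\sigma$ is $\sigma$ flipped on $T$, every index in $T$ is deleted, and no index in $K(\sigma)$ is deleted. Its probability is

$$
2^{-n}\prod_{i\in K}(1-t(z_i))\prod_{i\in T}t(z_i').
$$

On this event the surviving sample is a subsample of the one selected by $\sigma$, and it contains $K(\sigma)$. By stability the rule returns the same $(g,K)$. The set $T$ is then exactly the set of $i\notin K$ at which $g$ errs on the example selected by $\tilde\sigma$. Thus the outcome of the experiment determines $T$ and $\sigma$, so the events are disjoint. Summing their probabilities gives (3).

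**Symmetrization.** Let $S(E)$ be the left side in Lemma 1, and let $M(E)$ be the sum on the right, without the factor $1-2\eta$. Put

$$
\Phi=\sup_{E\in\mathcal E}\left[\frac{\eta}{1+\eta}M(E)-\frac{\eta}{1-\eta}S(E)\right].
$$

Draw an independent ghost sample for each source. Given the real samples, $M(E)$ is the expectation of $\sum_s\sum_{i\in D_s}(\varphi_s\mathbf 1_E)(z'_{s,i})$. For $v\in[0,1]$ we have $e^{\eta v/(1+\eta)}\le1+\eta v$ and $e^{-\eta v/(1-\eta)}\le1-\eta v$. With $t_{s,E}=\eta\varphi_s\mathbf 1_E$, Jensen's inequality gives

$$
\mathbb Ee^\Phi\le\mathbb E\sup_E\prod_s\ \prod_{i\in K_s}(1-t_{s,E}(z_{s,i}))\prod_{i\in D_s}(1+t_{s,E}(z'_{s,i})).
$$

Randomly swapping real and ghost examples does not change their joint law. Given the pairs, $\mathcal E$ has at most $\Pi(2kn)$ traces on them. Bound the supremum by the sum over traces and apply (3) to each source. This gives $\mathbb Ee^\Phi\le\Pi(2kn)$. Markov's inequality and $(1-\eta)/(1+\eta)\ge1-2\eta$ finish the proof. ∎

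**Two standard bounds.** Let $S(E)=\sum_{i=1}^m(\varphi_i\mathbf 1_E)(z_i)$, where the $z_i$ are independent and the $\varphi_i$ are fixed functions with values in $[0,1]$. Put $\lambda=\log(\Pi(2m)/\delta)$. Each of the following holds for all $E\in\mathcal E$ with probability at least $1-\delta$:

$$
S(E)\ge(1-2\eta)\,\mathbb ES(E)-\frac\lambda\eta,\qquad S(E)\le(1+4\eta)\,\mathbb ES(E)+\frac{2\lambda}\eta. \tag{4}
$$

The proof is the same. In place of (3), note that $(1+\eta v)(1-\eta v')$ has average $1-\eta^2vv'\le1$ under a swap of $v$ and $v'$. For the second bound, exchange the roles of the sum and its mean in $\Phi$.

### B: Proofs of Theorem 1 and Corollary 1

**PROOF OF THEOREM 1.** Let $\omega=\sum_s\beta_s\mathbf 1[g_s\ne f]$. For $E=\{h\ne f\}$,

$$
J(h)-J(f)=\frac1u\sum_j\mathbf 1_E(x_j)-\frac2u\sum_j(\omega\mathbf 1_E)(x_j)+T^+(E)-T^-(E).
$$

Here $T^+(E)$ is the sum of the weights $\beta_s\alpha_s(x)/n$ over retained examples with $x\in E$ and $y=f(x)$. The sum $T^-(E)$ is defined in the same way with $y\ne f(x)$.

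For stable rules, put

$$
A^+=\tfrac12\sum_s\beta_s\alpha_sa_s^+\mathbf 1[g_s\ne f],\qquad A^-=\sum_s\beta_s\alpha_sa_s^-.
$$

For validation rules, omit the factor $\frac12$ from $A^+$ and insert $\mathbf 1[g_s=f]$ in each term of $A^-$. Put $Z=2\omega+A^-$. Checking the cases $g_s=f$ and $g_s\neq f$ for each source gives

$$
1+A^+-Z\ge\sum_s\beta_s\rho_s\ge\gamma .
$$

Since $\rho_s\le1-\alpha_sa_s^-$, we also have $\gamma\le1$, $A^-\le1$ and $Z\le3$ almost everywhere.

Set $\eta=\gamma/40$ and $\lambda=\log(4\Pi(2kn+2u)/\delta)$. We bound the four terms, each with failure probability $\delta/4$.

- For the first two terms, apply (4) conditionally on the sources.
- For stable rules, apply Lemma 1 to $T^+$ with $\varphi_s=n_{\rm eff}\beta_s\alpha_s\mathbf 1[y=f]/n$, and use $n-|K_s|\ge n/2$. Bound $T^-$ by the corresponding sum over all source examples, and apply (4).
- For validation rules, apply (4) to $n_{\rm eff}T^+$ and $n_{\rm eff}T^-$ conditionally on the $g_s$.

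With probability at least $1-\delta$, every $h\in\mathcal H$ then satisfies

$$
J(h)-J(f)\ge\int_E\big[(1-2\eta)(1+A^+)-(1+4\eta)Z\big]\,dQ-\frac\lambda\eta\left(\frac5u+\frac3{n_{\rm eff}}\right).
$$

The integrand is at least $(1-2\eta)\gamma-6\eta Z\ge\gamma-20\eta=\gamma/2$. Since $J(\hat h)\le J(f)$, the theorem follows. ∎

**PROOF OF COROLLARY 1.** Take $\beta_s=1/k$ and $\delta=1/(kn)$. By Sauer's lemma, the logarithm in Theorem 1 is $O(d\ell)$.

In case 1, use the SVM rule with $\alpha_s=4W$. The classifier $g_s$ is determined by $K_s$, so $d+1$ examples suffice. Take $a_s^-=0$, and take $a_s^+=1/W$ on the set covered by $s$ and $0$ elsewhere. Then $\rho_s=1$ on that set and $\rho_s=-1$ elsewhere. Theorem 1 applies with $n_{\rm eff}=kn/(4W)$.

Cases 2 and 3 use two known facts.

- A realizable sample of size $n$ from a class of VC dimension $d$ has an ordered list of $O(d\log n)$ of its examples from which a consistent classifier can be reconstructed [Freund 1995; David et al. 2016].
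- A consistent classifier reconstructed from $j$ examples has error $O((j\log n+\log(1/\delta'))/n)$ with probability at least $1-\delta'$ [Littlestone and Warmuth 1986].

Train $g_s$ in this way on half of the sample, and apply the validation rule to the other half. By a Chernoff bound and a union bound, all messages have size $O(d\ell^2)$ except with probability $1/(kn)$. A source whose message would be too long sends nothing.

Take $\alpha_s=2W$. In case 2 the votes are as in case 1. In case 3, take $a_s^+=\mathbf 1[f_s=f]$ and $a_s^-=\mathbf 1[f_s\ne f]$, which gives $\rho_s=f_sf$. In both cases Theorem 1 applies with $n_{\rm eff}\ge ckn/W$. ∎

### C: Proof of Theorem 2

Information is measured in bits in this appendix.

**Groups and domain.** Put $q$ sources in group $0$. Split the other $k-q$ sources into groups $1,\dots,G$ of size at most $k-2q$, where

$$
G=\left\lceil\frac{k-q}{k-2q}\right\rceil\le\min\{k,\ 2/\gamma\}.
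$$

Let $\ell=\log(2kB)$. For a large constant $C_1$, put

$$
r=\left\lceil\log_2\frac{C_1G^2kB\ell^4}{d}\right\rceil,\qquad m=\left\lfloor\frac d{r+1}\right\rfloor .
$$

Then $r=O(\ell+\log C_1)$, and the assumption on $d$ gives $m\ge1$.

The domain consists of $m$ copies of $\{\pm1\}^r$, called blocks, and the origin. A point $x$ of block $b$ is embedded as $(x,1)$ in the $b$-th set of $r+1$ coordinates, with zeros elsewhere. The distribution $Q$ gives mass $1/2$ to the origin and is uniform on the remaining points.

A message can be encoded in $\Lambda=B(r+\lceil\log_2m\rceil+5)$ bits. For $C_1$ large enough,

$$
m2^r\ge2560\,G^2r^2k\Lambda. \tag{5}
$$

**Labels.** Independently in each block, draw $v\in[r]^r$, $z\in\{\pm1\}^r$ and $Y\in\{\pm1\}$ uniformly. Label the block by the sign of

$$
\langle v,x-z\rangle+\frac{r-\langle z,x\rangle+Y}{4r}.
$$

These affine functions together define a halfspace $f$ in $\mathbb R^d$, which labels the origin $-1$. We have $f(z)=Y$. For $x\ne z$, the first term is an integer and the second lies in $(0,1)$. So for $x\neq z$, $f(x)=+1$ exactly when $\langle v,x-z\rangle\ge0$.

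Put $a=v-z$ and define two subsets of the cube:

$$
S=\{x:\langle v,x\rangle=\langle v,z\rangle\},\qquad
F^0=\{x:a+x\in[r]^r,\ \langle a,x\rangle=\langle a,z\rangle\}.
$$

Both contain $z$. Every other point of $S$ is positive. Every other point of $F^0$ is negative, since there $\langle v,x-z\rangle=\langle z,x\rangle-r<0$.

Partition $S\setminus\{z\}$ uniformly at random into $G$ numbered parts, whose sizes depend only on $|S|$ and differ by at most one. For $j\ge1$, let $F^j$ be part $j$ together with $z$. Then $|F^j|\ge|S|/G$.

**Sources.** For $0\le j\le G$, set $\xi^j_z=Y$, and draw independent uniform signs $\xi_x^j$ for $x\in F^j\setminus\{z\}$.

- Group $0$ is assigned the points $\{x\in F^0:\xi^0_x=-1\}$.
- Group $j\ge1$ is assigned the whole cube except $\{x\in F^j:\xi_x^j=-1\}$.

The marginal of a source equals $Q$ on the points assigned to its group in all blocks, and its remaining mass is at the origin. Its labels are given by $f$.

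Every source covers the origin. A cube point other than $z$ is missed by at most one of the groups $1,\dots,G$, so at least $(k-q)-(k-2q)=q$ sources cover it. The point $z$ is covered by group $0$ if $Y=-1$, and by all other groups if $Y=+1$. Hence the instance is always $(q,1)$-covered.

**What a group knows.** In each block, put $V^0=(a,\langle a,z\rangle)$, and put $V^j=(v,\langle v,z\rangle,F^j)$ for $j\ge1$. These variables have two properties.

First, $V^j$ determines $F^j$, and given $V^j$ the point $z$ is uniform on $F^j$. For $j=0$, the pairs $(v,z)$ consistent with $V^0$ are exactly the pairs $(a+x,x)$ with $x\in F^0$. For $j\ge1$, the point $z$ is uniform on $S$ given $(v,\langle v,z\rangle)$, and the partition is symmetric.

Second, the labeled distribution of group $j$ is a function of the values $(V^j,\xi^j)$ in all blocks. Group $0$ sees only negative labels. For $j\ge1$, an assigned point is positive exactly when $\langle v,x\rangle\ge\langle v,z\rangle$. This includes $z$ whenever it is assigned.

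**The sets are usually large.** The variable $V^0$ takes at most $5r^2(r+2)^r$ values, and each has probability $|F^0|/(2r)^r$. Hence, for any $T>0$,

$$
\Pr(|F^0|<T)\le5e^2r^2T2^{-r}\le37r^2T2^{-r}.
$$

Given $v$, the number $\langle v,z\rangle$ takes at most $3r^2$ values. So for $j\ge1$,

$$
\Pr(|F^j|<T)\le\Pr(|S|<GT)\le3Gr^2T2^{-r}.
$$

With $T=2^r/(320G^2r^2)$, we obtain

$$
\sum_{j=0}^G\Pr(|F^j|<T)\le\frac18. \tag{6}
$$

**Information.** The unlabeled sample and the shared randomness are independent of the instance, so we may fix them. From now on $Y$, $z$, $V^j$ and $\xi^j$ denote the collections over all blocks. Let $R$ list $v,z,F^0,\dots,F^G$ for all blocks. Let $M^j$ be the messages of group $j$, and let $k_j$ be its size.

The $M^j$ are independent given $(R,Y)$. Therefore

$$
I(Y;M^0,\dots,M^G\mid R)\le\sum_jI(Y;M^j\mid R).
$$

Given $R$, the signs $\xi^j$ are independent and uniform, and $Y_b=\xi^j_{b,z_b}$. The channel from $\xi^j$ to $M^j$ depends on $R$ only through $V^j$. Thus $I(Y;M^j\mid R)=I(Y;M^j\mid V^j,z)$.

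Fix a value of $V^j$ and drop the superscript on $\xi$. The point $z_b$ is uniform on $F_b^j$, and $z$ is independent of $(\xi,M^j)$. The chain rule and the independence of the signs give

$$
I(Y;M^j\mid z)\le\sum_{b=1}^m\frac1{|F_b^j|}\sum_{x\in F_b^j}I(\xi_{b,x};M^j\mid\xi_{<b})
\le\sum_{b=1}^m\min\left\{1,\frac{I(\xi_b;M^j\mid\xi_{<b})}{|F_b^j|}\right\}.
$$

The numerators sum to at most $k_j\Lambda$. So the right side is at most $\#\{b:|F_b^j|<T\}+k_j\Lambda/T$. Average over $V^j$, sum over $j$, and use (5) and (6):

$$
I(Y;M^0,\dots,M^G\mid R)\le\frac m8+\frac{k\Lambda}T\le\frac m4 .
$$

Given $R$, a labeled target example is informative only if it falls on some $z_b$. Hence $kB$ such examples add at most $kB/2^{r+1}\le m/100$ bits. At least $0.74\,m$ bits of entropy remain in $Y$.

The binary entropy of $1/5$ is less than $0.73$. By Fano's inequality and concavity, the output misclassifies at least $m/5$ of the points $z_b$ in expectation. Each has mass $1/(2m2^r)$. The expected error is therefore at least

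$$
\frac1{10\cdot2^r}\ge\frac{c\,\gamma^2d}{kB\ell^4}.
$$

Some instance has at least this average error. ∎

**The tie.** Let $q=k/2$, and suppose the sources do not see the target sample. Use the same source distributions with $G=1$. Change the target marginal by moving all mass outside $z_1,\dots,z_m$ to the origin. The instance is then $(k/2,2)$-covered. The law of the target sample depends only on $R$, so the information bound is unchanged. The expected error is at least $cd/(kB\ell^4)$.

### D: Proof of Theorem 3

Information is measured in nats in this appendix.

**LEMMA 2.** *Throw balls independently and uniformly into $N$ bins, and let $V_i$ indicate that bin $i$ is occupied. Every discrete random variable $M$ satisfies $\sum_iI(V_i;M)\le2H(M)$.*

**PROOF.** The $V_i$ are negatively associated [Dubhashi and Ranjan 1998]. In particular, $\mathbb Ee^{\sum_it_iV_i}\le\prod_i\mathbb Ee^{t_iV_i}$ when the $t_i$ have a common sign. Let $\pi=\mathbb EV_i$. For a value $o$ of $M$, let $\pi_i=\mathbb E[V_i\mid M=o]$. By Jensen's inequality,

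$$
\log\frac1{\Pr(M=o)}\ge\sum_i\left(t_i\pi_i-\log\mathbb Ee^{t_iV_i}\right).
$$

The supremum over $t_i\ge0$ is the sum of the binary divergences $\mathrm{kl}(\pi_i\|\pi)$ with $\pi_i>\pi$. The supremum over $t_i\le0$ is the sum of the others. Add the two bounds and average over $o$. ∎

**Parameters.** Let $\ell=\log(2kn)$, $w=\lceil\log_2k\rceil$ and $m=\lfloor d/(210w^4)\rfloor$. Put $N_0=C_1(n+u+kB\ell^3)$. Choose an integer $L\ge2$ such that $N=mwL$ lies in $[N_0,2N_0]$. Let $D=10^4N(kn+u+1)$. The domain is

$$
\mathcal X=[m]\times[2w]^w\times[wL]\times[D].
$$

Since $\log|\mathcal X|=O(\ell^2+\log C_1)$, the logarithm $\Lambda$ of the number of possible messages is $O(B(\ell^2+\log C_1))$. For $C_1$ large enough,

$$
N\ge256\,(n+u+kw\Lambda). \tag{7}
$$

**An idealized instance.** Draw a table $\theta\in[L]^{m\times w\times2w}$ uniformly, and let

$$
\Gamma=\Big\{(b,a,v,\tau)\in\mathcal X:\ v=\sum_{j=1}^w\theta_{b,j,a_j}\Big\}.
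$$

We say that the point $(b,a,v,\tau)$ *reads* the $w$ entries in this sum.

Draw $z_1,\dots,z_N$ independently and uniformly from $\mathcal X$. Call $i$ a *hole* if $z_i\in\Gamma$. The number $\nu$ of holes is binomial with mean $m$.

Put $\mu=m/N\le1/2$. With probability $\mu$, an example is a uniform point of $\Gamma$ with label $+1$. Otherwise it is $z_J$ with label $-1$, where $J$ is uniform on $[N]$. We first study the protocol when all $kn+u$ examples are drawn in this way. Fix its random seed, and define it arbitrarily on samples that are not realizable.

The error of $h$ on this distribution is at least

$$
\mathcal L(h)=\mu\,U_\Gamma(h=-1)+\frac{1-\mu}N\sum_{\text{holes }i}\mathbf 1[h(z_i)=+1],
$$

where $U_\Gamma$ is the uniform distribution on $\Gamma$.

**Removing one point.** Given $(\theta,z)$, let $\mathbb P$ be the law of the target sample and the messages. Let $\mathbb P_i$ be their law when $J$ is instead uniform on $[N]\setminus\{i\}$ in every draw. We show that

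$$
\mathbb E\sum_{\text{holes }i}\mathrm{KL}(\mathbb P_i\|\mathbb P)\le\frac m{32}. \tag{8}
$$

Let $T$ be the target sample together with its indices $J$. Removing $i$ changes the law of $T$ by divergence at most $2u/N$, and the likelihood ratio is at most $(N/(N-1))^u\le2$.

Let $R_s$ record the positions and values of the positive examples at source $s$. Its law does not change when $i$ is removed. Let $V_{s,i}$ indicate that source $s$ draws the index $i$. Given $(z,T,R_s)$, define

$$
\kappa_{s,i}=\mathrm{KL}\big(\mathrm{Law}(M_s\mid V_{s,i}=0)\ \big\|\ \mathrm{Law}(M_s)\big),
$$

where $M_s$ is the message of source $s$. This is a function of $(z,T,R_s)$ alone.

For a source, removing $i$ is the same as conditioning on $V_{s,i}=0$, once $R_s$ is given. The messages are independent given $T$ and the $R_s$. The chain rule therefore gives

$$
\mathrm{KL}(\mathbb P_i\|\mathbb P)\le\frac{2u}N+2\sum_s\mathbb E[\kappa_{s,i}\mid\theta,z]. \tag{9}
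$$

Given $(z,T,R_s)$, we have $\kappa_{s,i}\le-\log\Pr(V_{s,i}=0)\le2n/N$. Also $\Pr(V_{s,i}=0)\ge1/2$, so $\kappa_{s,i}\le2I(V_{s,i};M_s)$. Lemma 2 gives $\sum_i\kappa_{s,i}\le4\Lambda$.

Fix $s$. Call $i$ *exposed* if every entry read by $z_i$ is also read by some positive example in $T$ or $R_s$.

Condition on $(z,T,R_s)$ and on the entries read by those positive examples. The other entries remain independent and uniform. An unexposed index is therefore a hole with conditional probability at most $1/L$. The expected sum of $\kappa_{s,i}$ over unexposed holes is at most $4\Lambda/L$.

Next, let $t$ count the positive examples in $T$ and $R_s$ whose first coordinate equals that of $z_i$. It is binomial with parameters $n+u$ and $1/N$, so $\mathbb Ee^t\le2$. Since $t^w\le w^we^t$,

$$
\Pr(i\text{ is exposed})\le\mathbb E\left(\frac t{2w}\right)^w\le2\cdot2^{-w}\le\frac2k .
$$

Exposure does not depend on the third coordinate of $z_i$, which makes $i$ a hole with probability $1/(wL)$. So the expected number of exposed holes is at most $2m/k$. They contribute at most $4mn/(kN)$ to the expected sum of $\kappa_{s,i}$.

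Insert both bounds into (9) and use $1/L=mw/N$. The left side of (8) is at most $(m/N)(2u+8n+8kw\Lambda)$. Now (7) gives (8).

**From information to error.** Let $\Delta_i$ be the total variation distance between $\mathbb P_i$ and $\mathbb P$. By Pinsker's inequality, the Cauchy–Schwarz inequality and (8),

$$
\mathbb E\sum_{\text{holes }i}\Delta_i\le\sqrt{m\cdot m/64}=\frac m8 .
$$

Let $\phi=\mathbb E[U_\Gamma(\hat h=+1)\mid\theta,z]$. The law $\mathbb P_i$ does not depend on $z_i$. Given $\theta$, the other points $z_j$, and that $i$ is a hole, the point $z_i$ is uniform on $\Gamma$. Passing from $\mathbb P$ to $\mathbb P_i$ and back gives

$$
\Pr(i\text{ is a hole},\ \hat h(z_i)=+1)\ge\mathbb E\big[\mathbf 1[i\text{ is a hole}]\,(\phi-2\Delta_i)\big].
$$

Also $\mathbb E\min\{m,\nu\}=m-\frac12\mathbb E|\nu-m|\ge m/2$. Therefore

$$
N\,\mathbb E\mathcal L(\hat h)\ge\mathbb E\left[m(1-\phi)+\tfrac12\nu\phi\right]-\frac m8\ge\tfrac12\,\mathbb E\min\{m,\nu\}-\frac m8\ge\frac m8. \tag{10}
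$$

**Realization by halfspaces.** Fix an injection $\iota:\mathcal X\to\mathbb N$. Embed $x=(b,a,v,\tau)$ using the following features:

- the powers $\iota(x)^0,\dots,\iota(x)^{200m}$;
- for each $b'\in[m]$, the indicator $\mathbf 1[b=b']$ times each product of two of the $2w^2+1$ quantities $v$ and $\mathbf 1[a_j=e]$, where $j\in[w]$ and $e\in[2w]$.

There are at most $210mw^4\le d$ features, and the embedding does not depend on $(\theta,z)$. If $\nu\le100m$, the function

$$
\varepsilon\prod_{\text{holes }i}(\iota(x)-\iota(z_i))^2-\Big(v-\sum_j\theta_{b,j,a_j}\Big)^2
$$

is linear in the features. For small $\varepsilon>0$ it is positive exactly on $\Gamma'=\Gamma\setminus\{z_1,\dots,z_N\}$.

When $\nu\le100m$, draw the positive examples uniformly from $\Gamma'$ instead of $\Gamma$. This gives a halfspace instance in which all domains are identical. One example changes by at most $\nu/|\Gamma|\le100/D$ in total variation. Counting the $kn+u$ examples and one test point, the expected error changes by at most $1/(100N)$.

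Finally, $N\mathcal L\le m+\nu$. So the event $\nu>100m$ contributes at most $2\,\mathbb E\nu^2/(100m)\le m/25$ to the left side of (10). Some halfspace instance therefore has expected error at least

$$
\frac mN\left(\frac18-\frac1{25}-\frac1{100}\right)\ge\frac m{14N}\ge\frac{c\,d}{\ell^7(n+kB+u)}. \qquad ∎
$$

### E: Proof of Theorem 4

**Lower bounds.** Part (b) is Theorem 2. Part (a) for $u\le kn$ is Theorem 3, because identical domains are $(q,W)$-covered for all $q$ and $W$.

For $u>kn$, let every domain give mass $1/(2kn)$ to each of the $d$ coordinate vectors and the rest to the origin. Label the coordinate vectors by independent uniform signs. The marginal is fixed, so unlabeled data reveal nothing. Each coordinate vector is missed by all sources with probability at least $1/2$. The expected error is thus at least $d/(8kn)\ge d/(8n_*)$.

**Upper bounds.** We use three protocols.

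*Forwarding.* Each source sends its first $B$ examples, and the target picks a consistent halfspace. Let $E$ be its error region. By (4) with $\eta=1/4$ and $\delta=1/(kB)$, with probability at least $1-\delta$,

$$
B\sum_sP_s(x\in E)\le Cd\log(2kB).
$$

Coverage gives $\sum_sP_s(x\in E)\ge qQ(E)/W$. The expected error is therefore at most $CWd\log(2kB)/(qB)$. This proves the upper bound in (b). With $B$ replaced by $n$, it also gives the pooled rate in Table II.

*Voting.* Let $q>k/2$. Among $n+1$ examples, only the at most $d+1$ retained ones can be leave-one-out mistakes of the SVM rule. So each SVM has expected error at most $(d+1)/(n+1)$ on its own source. If the majority vote errs or ties at $x$, then at least $q-k/2=\gamma k/2$ sources that cover $x$ err there. The expected target error of the vote is thus at most $2W(d+1)/(\gamma(n+1))$.

*Algorithm 1.* Let $q>k/2$ and $u\ge1$. Case 1 of Corollary 1, applied with $\min\{u,kn\}$ unlabeled points, gives expected error at most $CWd\log(2kn)/(\gamma^2\min\{u,kn\})$.

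One of $kB$, $n$ and $\min\{u,kn\}$ is at least $n_*/3$. The corresponding protocol gives the upper bound in (a). ∎
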